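\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Wish}{\mathrm{Wishart}}
\newcommand{\Qeig}{Q_{\mathrm{eig}}}
\newcommand{\Qreg}{Q_{\mathrm{reg}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{The gradient complexity of linear regression with sparse data}
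\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to powers of $\log d$, how many gradient queries are needed for linear regression and principal component analysis when every data point in $\R^d$ has at most $k$ nonzero features. Estimating the top eigenvalue to accuracy $\eps$ takes $\widetilde\Theta(\min\{d,\eps^{-1/2},k^{1/5}\eps^{-2/5}\})$ queries for $k\ge2$. Regression to constant accuracy at condition number $\kappa$ takes $\widetilde\Theta(\min\{d,\sqrt\kappa,k\log\kappa\})$ queries for $k\ge3$.

Both lower bounds go beyond the $k$ queries at which the sparse instances of Braverman, Hazan, Simchowitz and Woodworth are solved. The bound for regression hides one Wishart matrix in a Schur complement that can only be reached by solving linear systems in another.
\end{abstract}

\section{Introduction}

Let the rows of $X\in\R^{n\times d}$ be data points with labels $y\in\R^n$. The gradient of $\frac12\|Xx-y\|^2$ is $Ax-b$, where $A=X^\top X$ and $b=X^\top y$. A gradient method for least squares therefore learns about $X$ through products $v\mapsto Av$. So do the power and Lanczos methods for the top principal component. We ask how the number of products needed depends on the sparsity of the data.

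\paragraph{Gradient queries on dense data.}
For unrestricted data, the conjugate gradient method uses $O(\min\{d,\sqrt\kappa\})$ products to reach constant accuracy at condition number $\kappa$. The Lanczos method uses $O(\min\{d,\eps^{-1/2}\log d\})$ products to find the top eigenvalue to accuracy $\eps$. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} proved lower bounds for randomized algorithms that match these rates up to logarithms, all the way to order $d$ queries. They obtain the regression bound from the eigenvalue bound by a reduction, and the two problems have essentially the same complexity.

\paragraph{Sparse data points.}
A motivating question of \cite{BHSW} is whether randomized gradient methods can exploit sparsity. The sparse instances there are built from a single small dense block. If each data point has at most $k$ nonzero features, this gives a hard block of size $k$ and a lower bound of $\widetilde\Omega(k)$. No such instance can give more, because $k$ queries reveal the block.

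The class of $k$-sparse data is much larger than these instances suggest. The supports are unknown, the number of points is unlimited, and $A$ is usually dense. Already for $k=2$ the possible matrices $A$ include an open set, so recovering $A$ exactly takes $d$ queries. This leaves the whole range between $k$ and the dense rates.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Dense data & $k$-sparse data: & $k$-sparse data:\\
 & & lower bound from \cite{BHSW} & tight bound, this paper\\
\hline\hline
Top eigenvalue & $\min\{d,\eps^{-1/2}\}$ & $\min\{k,\eps^{-1/2}\}$ & $\min\{d,\eps^{-1/2},k^{1/5}\eps^{-2/5}\}$\\
\hline
Regression & $\min\{d,\sqrt\kappa\}$ & $\min\{k,\sqrt\kappa\}$ & $\min\{d,\sqrt\kappa,k\log\kappa\}$\\
\hline
\end{tabular}
\caption{Randomized query complexity for $k\ge3$, with regression at constant accuracy. Only constants and powers of $\log d$ are suppressed.}
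\end{table}

\paragraph{Our results.}
We improve both lower bounds, and show that no further improvement is possible beyond powers of $\log d$.

For the top eigenvalue we prove a lower bound of $\Omega(k^{1/5}\eps^{-2/5})$ whenever this is below the dense rate. In particular, $\Omega(d)$ queries are needed at accuracy $d^{-5/2}$ even when each data point has two nonzero features. A matching algorithm shows that the exponent $2/5$ is correct. Thus the Lanczos rate is polynomially suboptimal on sparse data.

For regression we prove a lower bound of $\Omega(\min\{d,k\log\kappa/\log\log\kappa\})$ when $\kappa\ge k^3$. It applies to algorithms that merely halve the initial excess loss. Sparsity and conditioning therefore contribute multiplicatively, and a bound of the form $\widetilde O(k+\log\kappa)$ is impossible. In the other direction, $O(k\log^3d\,\log\kappa+\log(1/\eps))$ queries suffice. For constant $k$, with $\kappa$ and $1/\eps$ large polynomials in $d$, regression takes polylogarithmically many queries while the top eigenvalue takes $\Omega(d)$.

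Our upper bounds count queries in exact arithmetic. Between queries the algorithms solve convex programs with $\binom dk$ matrix variables, and we do not claim improved running times.

\paragraph{Randomized algorithms.}
The upper bound for regression needs randomness. We show that deterministic algorithms require $\Omega(\min\{\sqrt d,\sqrt\kappa\})$ queries already for $k=2$. On sparse data, randomization thus gives an exponential saving.

\paragraph{Related Work.}
Lower bounds for deterministic methods go back to Nemirovski and Yudin \cite{NY}. For randomized methods, eigenvector bounds with the factor $\log d$ appear in \cite{SER,BN}. Derezi\'nski, Epperly and Meyer \cite{DEM} proved the optimal $\Omega(\sqrt\kappa\log(1/\eps))$ bound for positive definite systems in high dimension, and Shamir \cite{Shamir} gave a short proof. These works use rotation-invariant random instances and do not consider sparse data. Chewi et al.\ \cite{Chewi} used the lower tail of the least Wishart eigenvalue to show that $\tr(A^{-1})$ is hard to estimate. The last step of our regression proof follows that idea.

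Matrices that are themselves sparse can be recovered from few products \cite{Amsel,MR}, but our $A$ is dense. The Gram matrices of $k$-sparse data are the matrices of \emph{factor width} at most $k$, introduced by Boman et al.\ \cite{BCPT}.

The closest work to our upper bounds is by Jambulapati et al.\ \cite{JLMSST}. They spectrally approximate a matrix in the cone of a known finite dictionary of positive semidefinite matrices, such as a graph Laplacian. At constant accuracy they use polylogarithmically many products. The insight that such structure removes the polynomial dependence on $\kappa$ is theirs. We also follow them in sketching the gradient of a spectral potential, and in improving a preconditioner in $\log\kappa$ stages. To match our lower bounds we need a cost of $\widetilde O(k/\delta^2)$ at spectral accuracy $\delta$, for the infinite dictionary of all $k$-sparse vectors. We prove this directly.

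\paragraph{Proof Techniques.}
The eigenvalue bound is short. If $W$ is an $s\times s$ Wishart matrix scaled to norm one, then $I-c\sqrt{k/s}\,W$ is the Gram matrix of $k$-sparse data. The least eigenvalue of $W$ is hidden at scale $s^{-2}$, which gives $\eps\approx\sqrt k\,s^{-5/2}$. The scaling gets worse with the dimension, so it is essential that the Wishart instance is hard for a number of queries linear in its dimension.

This device does not help for regression, since a large diagonal makes a linear system easy. Instead we place a tiny Wishart matrix $W$, of size about $k$, in the Schur complement of a larger, well-conditioned Wishart matrix $M$. Informally, each product with $W$ requires a high-precision solve with $M$. The difficulty is that an algorithm may share work among these solves, and that it sees a block of $A$ that depends on $M$. We handle both issues through the determinant of the block residual, whose decrease under any query is bounded by a fresh Beta variable.

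\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the Schatten $p$-norm, $\|x\|_A^2=x^\top Ax$, and $\langle A,B\rangle=\tr(A^\top B)$. Let
\[
\calF_k:=\Big\{\textstyle\sum_{i=1}^n a_ia_i^\top:\ n\ge1,\ \text{each $a_i$ has at most $k$ nonzero entries}\Big\}.
\]
This closed convex cone contains every positive semidefinite matrix supported on at most $k$ coordinates. The letters $c,C$ denote positive universal constants. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log d$ only. We write $\Wish(m,\nu)$ for the law of $GG^\top$, where $G\in\R^{m\times\nu}$ has independent $\calN(0,1)$ entries and $\nu\ge m$.

We use two standard facts \cite[Section 5.3.1]{Vershynin}.
\begin{enumerate}
\item[(G1)] For $G$ as above, $\Exp\|G\|\le\sqrt m+\sqrt\nu$. With probability at least $1-2e^{-t^2/2}$, all $m$ singular values of $G$ are within $\sqrt m+t$ of $\sqrt\nu$.
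\item[(G2)] A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$.
\end{enumerate}

\section{Main Results}

A $T$-query algorithm chooses at most $T$ vectors, adaptively and with randomness, and sees their products with an unknown symmetric $d\times d$ matrix. It knows the problem parameters, and its computation is unrestricted. On inputs outside the promised class we stop it after $T$ queries.

\subsection{Eigenvalue Problems}

\begin{definition}[Eigenvalue Complexity]
$\Qeig(d,k,\eps)$ is the least $T$ for which some $T$-query algorithm has the following guarantee. For every $M\in\calF_k$ with $\|M\|\le1$, it returns $\widehat\lambda$ with $|\widehat\lambda-\lambda_1(M)|\le\eps$ with probability at least $2/3$.
\end{definition}

\begin{theorem}[Eigenvalue Lower Bound for Sparse Data]\label{thm:eig}
For all $2\le k\le d$ and $0<\eps\le1/4$,
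\[
\Qeig(d,k,\eps)\ge c\min\big\{d,\ \eps^{-1/2},\ k^{1/5}\eps^{-2/5}\big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:eig}.

\begin{remark}
There are three regimes. For $\eps\ge k^{-2}$, sparsity does not help. For $\sqrt k\,d^{-5/2}\le\eps\le k^{-2}$, the exponent is $2/5$. For smaller $\eps$, order $d$ queries are needed. Up to one query, the bound also applies to finding a unit vector $v$ with $v^\top Mv\ge\lambda_1(M)-\eps$, since one more product evaluates $v^\top Mv$.
\end{remark}

\subsection{Lower Bounds for Linear Regression}

\begin{definition}[Regression Complexity]\label{def:reg}
$\Qreg(d,k,\kappa,\eps)$ is the least $T$ for which some $T$-query algorithm has the following guarantee. For every $A\in\calF_k$ with $\kappa^{-1}I\preceq A\preceq I$ and every given $b\in\R^d$, it returns $\xhat$ such that, with probability at least $2/3$,
\[
\|\xhat-A^{-1}b\|_A^2\le\eps\,\|A^{-1}b\|_A^2 .
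\]
\end{definition}

The guarantee says that the excess squared loss at $\xhat$ is at most $\eps$ times the excess loss at $0$. Since $A=X^\top X$ is invertible, every $b$ has the form $X^\top y$.

\begin{theorem}[Regression Lower Bound for Sparse Data]\label{thm:reg}
Let $3\le k\le d$ and $\kappa\ge10$, and put $\ell=\max\{3,\log(\kappa/k^2)\}$. Then
\[
\Qreg(d,k,\kappa,\tfrac12)\ge c\min\Big\{d,\ \sqrt\kappa,\ \frac{k\,\ell}{\log\ell}\Big\}.
\]
\end{theorem}

The theorem follows from the next proposition, which is our main technical result. We prove it in Section~\ref{sec:reg}.

\begin{proposition}\label{prop:reg}
There is a universal constant $L_0$ such that the following holds for all integers $r\ge1$ and $L\ge L_0$. If $k\ge3r$, $d\ge r(L+1)$ and $\kappa\ge10^7r^2L^L$, then $\Qreg(d,k,\kappa,\frac12)\ge rL/200$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
One query is always needed, because for $b\ne0$ no output is accurate for both $A=I$ and $A=I/\kappa$. We may therefore assume that the minimum exceeds a large constant.

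If $\ell$ or $d/k$ is at most a suitable constant, the minimum is $O(\min\{k,\sqrt\kappa\})$. Apply Proposition~\ref{prop:reg} with $L=L_0$ and $r=\lfloor c\min\{k,\sqrt\kappa\}\rfloor$. Otherwise take
\[
r=\lfloor k/3\rfloor,\qquad L=\big\lfloor\min\{d/k,\ \ell/(2\log\ell)\}\big\rfloor\ge L_0 .
\]
Then $r(L+1)\le d$ and $10^7r^2L^L\le10^7k^2e^{\ell/2}\le k^2e^\ell=\kappa$, so the proposition applies again.
\end{proof}

For deterministic algorithms, Appendix~\ref{app:det} proves a polynomial lower bound at constant sparsity.

\begin{proposition}[Deterministic Algorithms]\label{prop:det}
Let $\kappa\ge10$. A deterministic algorithm that meets Definition~\ref{def:reg} with $k=2$ and $\eps=1/2$ makes $\Omega(\min\{\sqrt d,\sqrt\kappa\})$ queries.
\end{proposition}

\subsection{Matching Upper Bounds}

\begin{theorem}[Upper Bounds for Sparse Data]\label{thm:upper}
For all $2\le k\le d$, $\kappa\ge2$ and $0<\eps\le1/2$,
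\[
\Qeig(d,k,\eps)=O\big(k^{1/5}\eps^{-2/5}\log^3d\big),\qquad
\Qreg(d,k,\kappa,\eps)=O\big(k\log^3d\,\log\kappa+\log(1/\eps)\big).
\]
The eigenvalue algorithm also returns a unit vector $v$ with $v^\top Mv\ge\lambda_1(M)-\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{corollary}
In the settings of Theorems~\ref{thm:eig} and~\ref{thm:reg} respectively,
\[
\Qeig(d,k,\eps)=\widetilde\Theta\big(\min\{d,\eps^{-1/2},k^{1/5}\eps^{-2/5}\}\big),\qquad
\Qreg(d,k,\kappa,\tfrac12)=\widetilde\Theta\big(\min\{d,\sqrt\kappa,k\log\kappa\}\big).
\]
\end{corollary}

\begin{proof}
The upper bounds come from reading the matrix, from Lanczos and conjugate gradients, and from Theorem~\ref{thm:upper}. The first lower bound is Theorem~\ref{thm:eig}. For the second, note that $\log\kappa\le\ell+2\log d=O(\ell\log d)$. Also, either $\log\ell\le2\log d$, or $\ell/\log\ell\ge\sqrt\ell\ge d$. Now apply Theorem~\ref{thm:reg}.
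\end{proof}

\section{Proof of Theorem~\ref{thm:eig}}\label{sec:eig}

We begin with three facts that both lower bounds use. By orthogonalizing and padding, we may assume that an algorithm makes a prescribed number of orthonormal queries. Its \emph{transcript} consists of its random seed, any side information, and the queries and responses. After $t$ queries we write the matrix in an orthonormal basis that starts with the queries and is completed as a function of the transcript. The \emph{remaining Schur complement} is the Schur complement of the leading $t\times t$ block. Together with the transcript, it determines the matrix.

The first fact is the hidden Wishart lemma of \cite{BHSW}, for general degrees of freedom.

\begin{lemma}[Hidden Wishart Matrix]\label{lem:wishart}
Let $W\sim\Wish(m,\nu)$ be independent of the seed and the side information. Given the transcript of $t<m$ queries, the remaining Schur complement $W_t$ has law $\Wish(m-t,\nu-t)$. Its first column is $(\xi,\sqrt\xi\,g)$, where $\xi\sim\chi^2_{\nu-t}$ and $g\sim\calN(0,I_{m-t-1})$ are independent.
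\end{lemma}

\begin{proof}
By \cite[Theorem 3.2.10]{Muirhead}, a $\Wish(m,\nu)$ matrix has the form
\[
\begin{bmatrix}\xi&\sqrt\xi\,g^\top\\ \sqrt\xi\,g&gg^\top+W'\end{bmatrix}
\]
with independent $\xi\sim\chi^2_\nu$, $g\sim\calN(0,I_{m-1})$ and $W'\sim\Wish(m-1,\nu-1)$. Induct on $t$. By rotation invariance we may take the next query to be the first unqueried basis vector. Given the transcript, the response is equivalent to the first column of $W_t$. The Schur complement of the first entry of $W_t$ is $W_{t+1}$, and the display gives its conditional law.
\end{proof}

With one extra degree of freedom, the least eigenvalue has a classical exact law.

\begin{lemma}\label{lem:exp}
If $W\sim\Wish(m,m+1)$, then $\Pr[\lmin(W)\ge h]=e^{-mh/2}$ for all $h\ge0$.
\end{lemma}

\begin{proof}
The $\Wish(m,\nu)$ density on the positive definite cone is proportional to $\det(W)^{(\nu-m-1)/2}e^{-\tr W/2}$. For $\nu=m+1$ the determinant disappears. Substitute $W=W'+hI$.
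\end{proof}

The third fact is the standard block form of the statement that diagonally dominant matrices with nonnegative diagonal have factor width at most two \cite{BCPT}.

\begin{lemma}\label{lem:dd}
Partition the coordinates into blocks of size at most $r$. If $N$ is symmetric and its blocks satisfy $\sum_j\|N_{ij}\|\le1$ for every $i$, then $I+N\in\calF_{2r}$.
\end{lemma}

\begin{proof}
For $i<j$, take the matrix with off-diagonal blocks $N_{ij},N_{ji}$ and with $\|N_{ij}\|I$ in diagonal blocks $i$ and $j$. It is positive semidefinite and supported on at most $2r$ coordinates. Subtracting all these matrices from $I+N$ leaves the diagonal blocks $(1-\sum_{j\ne i}\|N_{ij}\|)I+N_{ii}\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Let $s=\lfloor c_0\min\{d,\eps^{-1/2},k^{1/5}\eps^{-2/5}\}\rfloor$ for a small constant $c_0$. One query is needed to tell $0$ from $I$, so we may assume that $s$ exceeds a large constant. Set
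\[
r=\min\{\lfloor k/2\rfloor,s\},\qquad \theta=\frac{\sqrt r}{27s^{3/2}},\qquad W=GG^\top\sim\Wish(s,s+1),\qquad M=I-\theta W .
\]
Since $r\ge\min\{k/3,s\}$, a small enough $c_0$ gives $\eps\le\theta/(20s)$.

\emph{The instance comes from sparse data.} Split the rows of $G$ into $L=\lceil s/r\rceil\le2s/r$ blocks $G_i$ of at most $r$ rows. Let the columns of $U_i$ be an orthonormal basis of the row space of $G_i$. Then $W_{ij}=(G_iU_i)(G_jU_i)^\top$. Given $G_i$, the matrices $G_jU_i$ for $j\ne i$ are independent standard Gaussian matrices of size at most $r\times r$. The sum of their norms has mean at most $2L\sqrt r$ and is $\sqrt L$-Lipschitz. By (G1) and (G2), with probability at least $1-2e^{-s/8}-se^{-s/2}\ge0.9$,
\[
\|G\|\le3\sqrt s\qquad\text{and}\qquad \max_i\sum_{j\ne i}\|G_jU_i\|\le2L\sqrt r+\sqrt{Ls}\le\frac{6s}{\sqrt r}.
\]
On this event, $\sum_j\|W_{ij}\|\le9s+18s^{3/2}/\sqrt r\le1/\theta$ for every $i$. Lemma~\ref{lem:dd} gives $M\in\calF_k$, and $0\preceq M\preceq I$.

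Pad $M$ with zeros to dimension $d$. As $\lambda_1(M)=1-\theta\lmin(W)$ on this event, a $T$-query eigenvalue algorithm yields an estimate $\widehat\lambda$ with
\begin{equation}\label{eq:success}
\Pr\big[|\widehat\lambda-\lmin(W)|\le1/(20s)\big]\ge0.9\cdot\tfrac23=0.6 .
\end{equation}

\emph{The instance is hard.} Suppose that $T\le s/200$. Since $W_T^{-1}$ is a principal block of $W^{-1}$, we have $\lmin(W_T)\ge\lmin(W)$. By Lemmas~\ref{lem:wishart} and~\ref{lem:exp}, their difference has mean $\frac2{s-T}-\frac2s$. By Markov's inequality it exceeds $1/(20s)$ with probability at most $40T/(s-T)<0.21$.

Moreover, $\lmin(W_T)$ is independent of $\widehat\lambda$ and has density at most $s/2$. It therefore lies within $1/(10s)$ of $\widehat\lambda$ with probability at most $0.1$. So the probability in \eqref{eq:success} is at most $0.31$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:reg}}\label{sec:reg}

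In this section and the next, $L$ is sufficiently large, and $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in $r$ and in the algorithm.

\subsection{The Hard Distribution}
Set
\[
D=rL,\qquad \nu=100DL^2,\qquad \mu=L^{-L}/r .
\]
Draw independently $\nu M\sim\Wish(D,\nu)$, $W\sim\Wish(r,r+1)$ and $\beta\sim\calN(0,I_r)$. Let $F\in\R^{D\times r}$ consist of the first $r$ columns of the identity. Define
\begin{equation}\label{eq:instance}
H=F^\top M^{-1}F+\mu W,\qquad
A=\begin{bmatrix}M&F\\F^\top&H\end{bmatrix},\qquad
b=\begin{bmatrix}0\\ \beta\end{bmatrix}.
\end{equation}
The Schur complement of $M$ in $A$ is $\mu W$. Let $\calE=\{\|M-I\|\le1/L\}$. Applying (G1) with $t=\sqrt D$ gives $\Pr[\calE]\ge1-2e^{-D/2}=1-o(1)$.

\begin{lemma}[Sparsity and Conditioning]\label{lem:valid}
On $\calE$, we have $A\in\calF_{3r}$ and
\[
\tfrac19\min\{\tfrac12,\mu\lmin(W)\}\,I\preceq A\preceq9\max\{2,\mu\|W\|\}\,I .
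\]
\end{lemma}

\begin{proof}
We have
\[
A=J^\top\begin{bmatrix}M&0\\0&\mu W\end{bmatrix}J,\qquad J=\begin{bmatrix}I&M^{-1}F\\0&I\end{bmatrix}.
\]
On $\calE$, both $\|J\|$ and $\|J^{-1}\|$ are at most $3$, which gives the spectral bounds. Lemma~\ref{lem:dd}, with $L$ blocks of size $r$, shows that $M\in\calF_{2r}$. Hence the middle factor lies in $\calF_{2r}$. Multiplying a vector by $J^\top$ changes only its last $r$ entries, so $A\in\calF_{3r}$.
\end{proof}

\subsection{What the Queries Reveal}
We give the algorithm $H$ and $\beta$ as side information. A product with $A$ can then be simulated by one product with $M$. Consider any algorithm that makes $T=\lfloor D/100\rfloor$ orthonormal queries to $M$. After $t$ queries, split $M$ and $F$ into their queried part (index $1$) and unqueried part (index $2$), and put
\[
M_t=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad R_t=F_2-M_{21}M_{11}^{-1}F_1 .
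\]
Thus $R_t$ is the residual of the $r$ linear systems with matrix $M$ and right-hand sides $F$, after solving them on the span of the queries. Block inversion gives
\begin{equation}\label{eq:block}
F^\top M^{-1}F=F_1^\top M_{11}^{-1}F_1+R_t^\top M_t^{-1}R_t .
\end{equation}
Everything on the right except $M_t$ is determined by the transcript.

The first lemma says that most of the $r$ systems have not been solved to high precision.

\begin{lemma}[Most Residuals Stay Large]\label{lem:residual}
With probability $1-o(1)$, at least $0.9r$ eigenvalues of $R_T^\top R_T$ are at least $L^{-L/2}$.
\end{lemma}

In these directions, the uncertainty in \eqref{eq:block} masks the term $\mu W$ in $H$. As a result, the algorithm cannot rule out that $W$ is nearly singular. The next bound should be compared with the prior probability $1-e^{-0.5rh}$ from Lemma~\ref{lem:exp}.

\begin{lemma}[Small Eigenvalues Remain Likely]\label{lem:posterior}
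For every $h>0$ and every event $\calA$ determined by the transcript,
\[
\Pr\big[\calA\cap\{\lmin(W)<h\}\big]\ge(1-e^{-0.4rh})\,\Pr[\calA]-o(1).
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:omitted}.

\subsection{Completing the Proof}
Suppose that a solver meets Definition~\ref{def:reg} with $\eps=1/2$ and fewer than $D/200$ queries. Put $\eta=10^{-3}$ and $h=\eta/r$. Call the instance \emph{valid} if $\calE$ holds, $\mu\|W\|\le2$, and $\lmin(W)\ge h/50$. Since $\Exp\|W\|=O(r)$, Markov's inequality and Lemma~\ref{lem:exp} show that the instance is invalid with probability at most $0.01\eta+o(1)$.

For a valid instance, Lemma~\ref{lem:valid} gives $A/18\in\calF_k$ and
\[
\kappa^{-1}I\preceq\frac{\mu h}{18\cdot450}\,I\preceq A/18\preceq I .
\]
Run the solver on $A/18$, padded with an identity block to dimension $d$, and on $b$, padded with zeros. Discard the padded coordinates of the output and divide by $18$. For each valid instance, the resulting $\xhat$ satisfies $\|\xhat-A^{-1}b\|_A^2\le\frac12b^\top A^{-1}b$ with probability at least $2/3$. Call this event \emph{success}. Define
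\[
Y=\mu\,b^\top A^{-1}b=\beta^\top W^{-1}\beta,\qquad
\widehat Y=\mu\,(2b^\top\xhat-\xhat^\top A\xhat)=Y-\mu\|\xhat-A^{-1}b\|_A^2 .
\]
One more query computes $\widehat Y$, and the total stays at most $T$. We always have $\widehat Y\le Y$, and on success $\widehat Y\ge Y/2$. Let $\calA=\{\widehat Y<10r\}$ and
\[
\pi=\Pr\big[\calA\cap\{\lmin(W)<h\}\big].
\]

\emph{Lower bound on $\pi$.} The number $\|\beta\|^2/Y$ is the Schur complement in $W$ of the block on $\beta^\perp$. By Lemma~\ref{lem:wishart}, its law given $\beta$ is $\chi^2_2$, which has density at most $1/2$. Hence $\Pr[Y\ge10r]\le\Exp\|\beta\|^2/(20r)=0.05$, and $\Pr[\calA]\ge0.95$. Lemma~\ref{lem:posterior} gives
\[
\pi\ge0.95\,(1-e^{-0.4\eta})-o(1)\ge0.37\eta-o(1).
\]

\emph{Upper bound on $\pi$.} By Lemma~\ref{lem:exp}, $\Pr[\lmin(W)<h]\le\eta/2$. We split the event that defines $\pi$ into three cases.
\begin{itemize}
\item The instance is invalid. This contributes at most $0.01\eta+o(1)$.
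\item The instance is valid and the solver fails. The guarantee holds for each valid instance, so this contributes at most $\frac13\cdot\frac\eta2\le0.17\eta$.
\item The solver succeeds. Then $Y<20r$. If $u$ is a unit eigenvector for $\lmin(W)$, then $Y\ge\langle\beta,u\rangle^2/h$, so $\langle\beta,u\rangle^2<20\eta$. Given $W$, the variable $\langle\beta,u\rangle$ is standard normal. This case contributes at most $\frac\eta2\sqrt{20\eta}\le0.08\eta$.
\end{itemize}
Thus $\pi\le0.26\eta+o(1)$. For $L\ge L_0$ the two bounds contradict each other. \qed

\section{Omitted Proofs from Section~\ref{sec:reg}}\label{sec:omitted}

Lemma~\ref{lem:wishart} does not apply directly to $M$, because the side information $H$ depends on $M$. We therefore use a reference law $\Pr_0$. Under $\Pr_0$, the matrix $M$, the vector $\beta$ and the seed have the same law as before, but $rH\sim\Wish(r,r+1)$ is independent of them. Under both laws, define $W=(H-F^\top M^{-1}F)/\mu$. Comparing the two densities of $H$ given $M$ yields
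\begin{equation}\label{eq:ratio}
\frac{d\Pr}{d\Pr_0}=(r\mu)^{-r(r+1)/2}\exp\Big(\frac{r\tr H-\tr W}2\Big)\,\mathbf 1\{W\succeq0\}.
\end{equation}
Recall that $r\mu=L^{-L}\le1$. On $\calE\cap\{W\succeq0\}$ we have $r\tr H-\tr W\le r\tr(F^\top M^{-1}F)\le2r^2$. Consequently,
\begin{equation}\label{eq:ratiobound}
\frac{d\Pr}{d\Pr_0}\le L^{Lr^2}e^{r^2}\le L^{2Lr^2}\qquad\text{on }\calE .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:residual}}
Let $\Phi_t=\det(R_t^\top R_t)$, so that $\Phi_0=1$. We first work under $\Pr_0$.

\paragraph{One query.}
Fix $t<T$, condition on the transcript of $t$ queries, and suppose that $\Phi_t>0$. Take the next query as the first unqueried basis vector. This change of basis does not affect $\Phi_t$. By Lemma~\ref{lem:wishart}, the first column of $\nu M_t$ is $(\xi,\sqrt\xi\,g)$. Eliminating this pivot gives $R_{t+1}=\Lambda R_t$, where
\[
\Lambda:\R\times\R^{D-t-1}\to\R^{D-t-1},\qquad \Lambda(x_1,x_2)=x_2-x_1z,\qquad z=g/\sqrt\xi .
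\]
The ratio $\Phi_{t+1}/\Phi_t$ is the Gram determinant of the image under $\Lambda$ of any orthonormal basis of the range of $R_t$. Choose such a basis of the form
\[
(0,w_1),\ \dots,\ (0,w_{r-1}),\ (\cos\phi,\ \sin\phi\cdot w_r),
\]
where the orthonormal vectors $w_1,\dots,w_r$ and the angle $\phi$ are determined by the transcript. The image consists of $w_1,\dots,w_{r-1}$ and $\sin\phi\cdot w_r-\cos\phi\cdot z$. Let $z'$ and $g'$ be the components of $z$ and $g$ orthogonal to $w_1,\dots,w_r$. Then
\[
\frac{\Phi_{t+1}}{\Phi_t}=\big(\sin\phi-\langle z,w_r\rangle\cos\phi\big)^2+\|z'\|^2\cos^2\phi .
\]
This is a positive semidefinite quadratic form evaluated at the unit vector $(\sin\phi,\cos\phi)$. The form has determinant $\|z'\|^2$ and trace at most $1+\|z\|^2$. Its least eigenvalue is at least their quotient, so
\begin{equation}\label{eq:beta}
\frac{\Phi_{t+1}}{\Phi_t}\ge\frac{\|z'\|^2}{1+\|z\|^2}=\frac{\|g'\|^2}{\xi+\|g\|^2}.
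\end{equation}
Whatever query was chosen, the right side has conditional law $\mathrm{Beta}(a,a')$ with
\[
a=\frac{D-t-1-r}2\ge\frac D4,\qquad a+a'=\frac{\nu+D-2t-1}2\le\nu .
\]
In particular, $\Phi_{t+1}>0$ almost surely.

\paragraph{All queries.}
Let $q=300r$, which is at most $D/8$ for large $L$. The moment of order $-q$ of this Beta law is
\[
\prod_{j=1}^q\frac{a+a'-j}{a-j}\le\Big(\frac{8\nu}D\Big)^q=(800L^2)^q\le L^{3q}.
\]
Iterating \eqref{eq:beta} gives $\Exp_0[\Phi_T^{-q}]\le L^{3qT}\le L^{0.03qD}$. By Markov's inequality,
\[
\Pr_0\big[\Phi_T\le L^{-0.04D}\big]\le L^{-0.01qD}=L^{-3Lr^2}.
\]
By \eqref{eq:ratiobound}, $\Pr[\calE\cap\{\Phi_T\le L^{-0.04D}\}]\le L^{-Lr^2}$. So, with probability $1-o(1)$ under $\Pr$, both $\calE$ and $\Phi_T>L^{-0.04D}$ hold.

On $\calE$ we have $M_T\preceq M_{22}\preceq2I$. Then \eqref{eq:block} gives
\[
R_T^\top R_T\preceq2R_T^\top M_T^{-1}R_T\preceq2F^\top M^{-1}F\preceq4I .
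\]
If $j$ eigenvalues of $R_T^\top R_T$ are below $L^{-L/2}$, it follows that
\[
L^{-0.04rL}<\Phi_T\le4^rL^{-jL/2}\le L^{0.01rL-jL/2}.
\]
Hence $j\le0.1r$. \qed

\subsection{Proof of Lemma~\ref{lem:posterior}}
Condition on the full transcript, and write $R=R_T$ and $Z=M_T^{-1}$. By \eqref{eq:block}, $W$ is an affine function of $Z$:
\[
W(Z)=\mu^{-1}\big(H-F_1^\top M_{11}^{-1}F_1-R^\top ZR\big).
\]
Under $\Pr_0$, Lemma~\ref{lem:wishart} gives $\nu M_T\sim\Wish(D-T,\nu-T)$. Inversion has Jacobian $\det(Z)^{-(D-T+1)}$. We now apply Bayes' rule with \eqref{eq:ratio}, where $H$ is fixed by the transcript. Under $\Pr$, the conditional density of $Z$ on the positive definite cone is
\[
f(Z)\propto\det(Z)^{-\omega}\,e^{-\nu\tr(Z^{-1})/2}\,e^{-\tr W(Z)/2}\,\mathbf 1\{W(Z)\succeq0\},
\qquad \omega=\frac{\nu+D-2T+1}2\le\nu .
\]

Suppose that the transcript satisfies the conclusion of Lemma~\ref{lem:residual}. Take a singular value decomposition $R=\sum_j\sigma_ju_jv_j^\top$, and let $S=\{j:\sigma_j^2\ge L^{-L/2}\}$, so that $|S|\ge0.9r$. Put
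\[
\Pi=\sum_{j\in S}v_jv_j^\top,\qquad \Delta=h\mu\sum_{j\in S}\sigma_j^{-2}u_ju_j^\top\succeq0 .
\]
These matrices are determined by the transcript. They satisfy
\[
W(Z+\Delta)=W(Z)-h\Pi,\qquad \tr\Delta\le h\mu rL^{L/2}=hL^{-L/2}.
\]

Let $\Gamma=\{Z\succ0:\ W(Z)\succeq hI,\ \|Z^{-1}\|\le2\}$. For $Z\in\Gamma$, we compare the factors of $f$ at $Z+\Delta$ and at $Z$. The indicator remains one, and $\tr W$ decreases by $h|S|$. The trace of the inverse does not increase. By concavity, $\log\det$ increases by at most $\tr(Z^{-1}\Delta)\le2\tr\Delta$. Therefore, for large $L$,
\[
\log\frac{f(Z+\Delta)}{f(Z)}\ge0.45rh-2\nu hL^{-L/2}=\big(0.45-200L^{3-L/2}\big)rh\ge0.4rh .
\]
Translation preserves Lebesgue measure, so
\[
\int_\Gamma f(Z)\,dZ\le e^{-0.4rh}\int_\Gamma f(Z+\Delta)\,dZ\le e^{-0.4rh}.
\]
On $\calE$ we have $\|Z^{-1}\|\le2$. Averaging over the transcripts in $\calA$, and using Lemma~\ref{lem:residual} and $\Pr[\calE]=1-o(1)$, we obtain
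\[
\Pr\big[\calA\cap\{\lmin(W)\ge h\}\big]\le e^{-0.4rh}\,\Pr[\calA]+o(1).
\]
Subtracting from $\Pr[\calA]$ proves the lemma. \qed

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Both algorithms first learn an approximation of the matrix in operator norm.

\begin{lemma}[Learning the Gram Matrix]\label{lem:learn}
Let $S$ be a known invertible matrix, and let $\calK=\{B\in S\calF_kS^\top:\|B\|\le1\}$. For any unknown $A\in\calK$ and any $0<\delta\le1$, one can find a symmetric $B$ with $\|A-B\|\le\delta$ using $O(k\delta^{-2}\log^3d)$ products with $A$. The failure probability is at most $d^{-9}$.
\end{lemma}

\paragraph{Regression.}
If $\log_2\kappa\ge d$, read the whole matrix. Otherwise start from $P_0=I\succeq A$. Given $P_j\succeq A$, apply Lemma~\ref{lem:learn} to $P_j^{-1/2}AP_j^{-1/2}$, with $S=P_j^{-1/2}$ and $\delta=1/4$. Undoing the change of basis gives $\widehat A$ with $-P_j/4\preceq\widehat A-A\preceq P_j/4$. Then $P_{j+1}=\widehat A+P_j/4$ satisfies
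\[
A\preceq P_{j+1}\preceq A+P_j/2 .
\]
By induction, $P_j\preceq2A+2^{-j}I$. After $\lceil\log_2\kappa\rceil$ stages we have a known $P$ with $A\preceq P\preceq3A$, except with probability $d^{-8}$.

Each step $x\leftarrow x+P^{-1}(b-Ax)$ now costs one query and multiplies $\|x-A^{-1}b\|_A$ by at most $2/3$. Starting from $0$, $O(\log(1/\eps))$ steps suffice.

\paragraph{Top eigenvalue.}
We use the guarantee of randomly started Lanczos \cite{KW}. For $K\succeq0$ and $\gamma,\zeta\in(0,1)$, it finds a unit vector $y$ with $y^\top Ky\ge(1-\gamma)\lambda_1(K)$, with probability at least $1-\zeta$, using $O(\gamma^{-1/2}\log(d/\zeta))$ products.

If $k\sqrt\eps>1$, Lanczos already gives the claimed bound. If $k^{1/5}\eps^{-2/5}\ge d$, read the matrix. In the remaining case $\log(1/\eps)=O(\log d)$, and $\delta=k^{2/5}\eps^{1/5}$ lies in $[\eps,1]$. Obtain $B$ from Lemma~\ref{lem:learn} with $S=I$. Put $B_-=B-\delta I$ and $N=M-B_-$, so that $0\preceq N\preceq2\delta I$.

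We maintain numbers $\lambda_1(B_-)\le\sigma_-<\sigma_+$ and a unit vector $v$ such that
\[
v^\top Mv\ge\sigma_-,\qquad \lambda_1(M)\le\sigma_++\eps/2 .
\]
Initially $\sigma_-=\lambda_1(B_-)$, $\sigma_+=\sigma_-+2\delta$, and $v$ is a top eigenvector of $B_-$. In each round, let $\sigma$ be the midpoint of the interval and let $P=\sigma I-B_-\succ0$. Run Lanczos on $K=P^{-1/2}NP^{-1/2}$ with $\gamma=\eps/(4\delta)$. Note that $N-P=M-\sigma I$.

If the output has $y^\top Ky\ge1$, the unit vector $v\propto P^{-1/2}y$ has $v^\top Mv\ge\sigma$, and we set $\sigma_-=\sigma$. Otherwise we set $\sigma_+=\sigma$. To justify this, suppose that a unit vector $u$ has $u^\top Mu\ge\sigma+\eps/2$. Then
\[
u^\top Pu\le u^\top Nu-\eps/2\le(1-\gamma)\,u^\top Nu .
\]
Hence $(1-\gamma)\lambda_1(K)\ge1$, and a successful Lanczos run would have given $y^\top Ky\ge1$.

After $O(\log d)$ rounds, $\sigma_+-\sigma_-\le\eps/2$, and so $v^\top Mv\ge\lambda_1(M)-\eps$. One more query evaluates $v^\top Mv$. Taking $\zeta=c/\log d$ makes the total failure probability less than $1/3$. The number of queries is
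\[
O\big(k\delta^{-2}\log^3d+\sqrt{\delta/\eps}\,\log^2d\big)=O\big(k^{1/5}\eps^{-2/5}\log^3d\big).
\]
This proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Lemma~\ref{lem:learn}}
We minimize $\|A-B\|_p^2$ over the compact convex set $\calK$ by conditional gradient steps restricted to a shrinking ball, an idea due to Garber and Hazan \cite{GH}. The gradient involves the unknown $A$, so we replace it by a sketch.

Let $p=2\lceil\log_2d\rceil$, so that $p$ is even and $d^{1/p}\le2$. Set $\alpha=1/(2p)$, $\rho_t=2(1-\alpha)^{t/2}$ and $B_0=0$. While $\rho_t>\delta$, perform the following round.
\begin{enumerate}
\item Set $E=A-B_t$, $\gamma=\rho_t/16$ and $m=\lceil Ck\gamma^{-2}\log d\rceil$. Draw a standard Gaussian $G\in\R^{d\times m}$. Using $pm/2$ queries, compute
\[
Z=\tfrac1m\,(E^{p/2}G)(E^{p/2-1}G)^\top .
\]
\item Let $B'$ maximize $\langle Z,B'\rangle$ over $\{B'\in\calK:\|B'-B_t\|_p\le\rho_t\}$.
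\item Set $B_{t+1}=(1-\alpha)B_t+\alpha B'\in\calK$.
\end{enumerate}
We show by induction that $\|A-B_t\|_p\le\rho_t$. This holds at $t=0$, and it implies that the final iterate is within $\delta$ of $A$ in operator norm.

\paragraph{The sketch is accurate on all of $\calK$.}
For each set of $k$ coordinates, let $V$ be the image under $S$ of the corresponding coordinate subspace. The space $E^{p/2}V+E^{p/2-1}V$ has dimension at most $2k$ and does not depend on $G$. Apply (G1) to each of these at most $d^k$ spaces. With probability at least $1-d^{-10}$,
\[
\big|\tfrac1m\langle G^\top x,G^\top y\rangle-\langle x,y\rangle\big|\le\gamma\|x\|\|y\|
\]
whenever $x$ and $y$ lie in the same space.

Every $B\in\calK$ is a sum $\sum_ia_ia_i^\top$ in which each $a_i$ lies in some $V$. Using the Cauchy--Schwarz inequality, then $B\preceq I$ and H\"older's inequality, we get
\begin{align}
|\langle Z-E^{p-1},B\rangle|
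&\le\gamma\sum_i\|E^{p/2}a_i\|\,\|E^{p/2-1}a_i\|
\le\gamma\sqrt{\langle E^p,B\rangle\langle E^{p-2},B\rangle}\notag\\
&\le\gamma\sqrt{\tr E^p\,\tr E^{p-2}}\le\gamma d^{1/p}\|E\|_p^{p-1}\le2\gamma\|E\|_p^{p-1}.\label{eq:sketch}
\end{align}

\paragraph{Each round makes progress.}
By the induction hypothesis, $A$ is feasible in step 2. Applying \eqref{eq:sketch} to $A$ and to $B'$ gives
\begin{equation}\label{eq:progress}
\langle E^{p-1},B'-B_t\rangle\ge\|E\|_p^p-4\gamma\|E\|_p^{p-1}.
\end{equation}
For $p\ge2$ and all matrices $X,Y$, Ball, Carlen and Lieb \cite{BCL} proved that
\[
\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
\]
Thus $\tau\mapsto\|E-\tau Y\|_p^2-(p-1)\tau^2\|Y\|_p^2$ is concave and lies below its tangent at $0$. Take $Y=B'-B_t$ and $\tau=\alpha$. If $E\ne0$, then \eqref{eq:progress} and $\|E\|_p\le\rho_t$ give
\begin{align*}
\|A-B_{t+1}\|_p^2
&\le\|E\|_p^2-2\alpha\|E\|_p^{2-p}\langle E^{p-1},B'-B_t\rangle+p\alpha^2\rho_t^2\\
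&\le(1-2\alpha)\rho_t^2+8\alpha\gamma\rho_t+p\alpha^2\rho_t^2
=(1-\alpha)\rho_t^2=\rho_{t+1}^2 .
\end{align*}
If $E=0$, then $\|A-B_{t+1}\|_p\le\alpha\rho_t\le\rho_{t+1}$. This completes the induction.

\paragraph{Number of queries.}
Over the rounds performed, the geometric sum $\sum_t\rho_t^{-2}$ is at most $\delta^{-2}/\alpha$. The total is therefore $O(p^2k\delta^{-2}\log d)=O(k\delta^{-2}\log^3d)$ queries. If this total exceeds $d$, we read the matrix instead. Otherwise there are at most $d$ rounds, and a union bound gives failure probability at most $d^{-9}$. \qed

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

We realize the classical resisting oracle \cite{NY} with $2$-sparse data. Let $m=\lfloor\min\{\sqrt d,\sqrt\kappa/2\}\rfloor$. As before, we may assume that $m$ is large. Take $m$ disjoint blocks of $m$ coordinates. Let $I_j$ be the projector onto block $j$, and let $u_j$ be a unit vector supported on that block. On these $m^2$ coordinates, set $b=u_1$ and
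\[
A=I_m+\sum_{j<m}\big(I_j+I_{j+1}-u_ju_{j+1}^\top-u_{j+1}u_j^\top\big).
\]
The $j$th summand equals $\sum aa^\top$ over the vectors $a=(u_{j+1})_{i'}\,e_i-(u_j)_i\,e_{i'}$, with $i$ in block $j$ and $i'$ in block $j+1$. Hence $A\in\calF_2$.

The span of the $u_j$ is invariant under $A$. In the coordinates $y_j=\langle u_j,x\rangle$, the quadratic form on this span is
\[
\psi(y)=\sum_{j<m}(y_j-y_{j+1})^2+y_m^2 ,
\]
and $m^{-2}\|y\|^2\le\psi(y)\le4\|y\|^2$. On the orthogonal complement the eigenvalues are $1$ and $2$. So $A/4$, padded with an identity block, is an admissible input. Moreover, $b^\top A^{-1}b=\max_y\,(2y_1-\psi(y))=m$.

Let the queries be $v_1,\dots,v_T$. Set $v_{T+1}=\xhat$, and $v_t=0$ for $t>T+1$. The adversary fixes $u_1$ in advance. After seeing $v_t$, for $t<m$, it chooses $u_{t+1}$ in block $t+1$ orthogonal to $v_1,\dots,v_t$. The product $Av_t$ then involves only $u_1,\dots,u_{t+1}$, so all answers are consistent with the final matrix.

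The output has $y_j=0$ for $j>T+1$. By the Cauchy--Schwarz inequality, $y_1^2\le(T+1)\psi(y)$, and so $2b^\top\xhat-\xhat^\top A\xhat\le2y_1-\psi(y)\le T+1$. Accuracy $1/2$ requires this quantity to be at least $m/2$. Thus $T\ge m/2-1$. \qed

\end{document}
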